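# Correlation and Standardization Thresholds for Robust Max Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Lopes showed that the law of a truncated, partially standardized max statistic can be bootstrapped at the dimension-free rate $n^{-1/2+\epsilon}$ in the Kolmogorov metric, even for heavy-tailed data. In high dimensions, their theorem needs the leading covariates to have a correlation matrix of polynomially large stable rank. It also needs the standardization exponent $\tau$ to be a constant less than 1. We determine how far these two hypotheses can be relaxed when their moment, density and variance decay conditions are kept. Our lower bounds apply to every estimator of the law, once the dimension exceeds an explicit power of $n$.

For fixed $\tau<1$ and stable rank at least $(\kappa\log n/\log\log n)^2$, with $0<\kappa\le 1/2-\epsilon$, the minimax error is $n^{-\kappa+o(1)}$, and the bootstrap attains it. Under the original correlation condition, the rate $n^{-1/2+\epsilon}$ persists when $(1-\tau)\log n$ exceeds a large constant, whereas no estimator is uniformly consistent when it is below a small one. The main tool is a sharp lower-tail bound for Gaussian maxima. It shows that the largest Gaussian orthant probability among correlation matrices of stable rank at least $r$ is $\exp\{-(\tfrac12+o(1))\sqrt r\log r\}$.

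## 1 Introduction

Many procedures for simultaneous inference depend on approximating the law of the largest coordinate of a sample mean vector. Since the work of Chernozhukov, Chetverikov and Kato [3], it has been known that the bootstrap can do this when the dimension $p$ far exceeds the sample size $n$, provided that the tails are light. When the covariates have only $q$ moments, Gaussian approximation can break down as soon as $p$ is polynomially larger than $n^{q/2-1}$ [6, 14].

Liu and Lopes [7] overcame this barrier with a robust max statistic. It truncates each covariate at $\sqrt n$ times its estimated standard deviation, and divides by the $\tau$th power of that estimate. Under $L^{4+\delta}$-$L^2$ moment equivalence and weak variance decay, they proved a bootstrap approximation rate of $n^{-1/2+\epsilon}$ for every $p$. Following [8], their proof localizes the maximum to a small set of coordinates. This step uses two further hypotheses: the correlation matrix $R$ of the highest-variance covariates has polynomially large stable rank, and $\tau<1$ is fixed.

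Recent work gives reason to suspect that the correlation hypothesis is an artifact of the proof. Near-parametric Gaussian approximation over rectangles is now available without covariance restrictions [4, 9], and so is bootstrap approximation for sub-Gaussian data [9]. For sub-exponential data, upper quantiles can be handled even when some variances degenerate [13]. Moreover, the heavy-tailed counterexamples in [6, 14] are driven by entries much larger than $\sqrt n$, which the robust statistic truncates. As for the exponent, the light-tailed theory in [8] allows $1-\tau$ to be of order $(\log n)^{-1/2}$, and we are not aware of a corresponding lower bound.

In this paper, we show that neither hypothesis can be removed, and we locate the threshold for each. The lower bounds hold for all estimators, when $p$ is at least a fixed power of $n$. The upper bounds are attained by the unmodified bootstrap of [7].

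For fixed $\tau<1$, the obstruction is the orthant probability of $\mathcal N(0,R)$. If $R$ has non-negative entries, this probability equals the minimax error, up to constant factors and an additive $\mathcal O(n^{-1/2+\epsilon})$ (Theorem 1). For general $R$, the critical stable rank for the rate $n^{-1/2+\epsilon}$ is
$$\Big(\big(\tfrac12-\epsilon\big)\frac{\log n}{\log\log n}\Big)^2,$$
including the constant (Theorem 2). Under the original correlation condition, the critical order of $1-\tau$ is $1/\log n$ (Theorem 3).

These thresholds require precise control of the lower tail of a Gaussian maximum in terms of the stable rank $r$. The bound of Lopes and Yao [10] used in [7] gives an arbitrary fixed power of $1/r$. We show that the worst case is stretched-exponential, and at levels $a\sqrt{\log r}$ with $0\le a<1$ we find the leading constant in the exponent (Theorem 4).

**Notation.** The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. For a correlation matrix $R$ and $G\sim\mathcal N(0,R)$, put
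$$\mathtt r(R)=\frac{\operatorname{tr}(R)^2}{\|R\|_F^2},\qquad \pi_R(u)=\mathbf P\Big(\max_jG_j\le u\Big).$$
Thus $\mathtt r(R)$ is the stable rank and $\pi_R(0)$ is the orthant probability. The supremum norm of a function on $\mathbb R$ is $\|\cdot\|_\infty$.

## 2 Method

We recall the procedure of [7]. Let $X_1,\dots,X_{n+m_n}\in\mathbb R^p$ be i.i.d. with law $P$, mean $\mu$, and coordinate variances $\sigma_j^2$. The last $m_n\asymp n$ observations are held out and split into $b_n\asymp\log n$ blocks of even length $\ell_n$.

Let $\tilde X_j$ be the median of the block means of coordinate $j$. Within each block, average $\frac12(X_{ij}-X_{i'j})^2$ over $\ell_n/2$ fixed disjoint pairs, and let $\hat\sigma_j^2$ be the median of these averages. With $\varphi_t(x)=\operatorname{sgn}(x)(|x|\wedge t)$ and $\hat t_j=\sqrt n\hat\sigma_j$, the statistic and its bootstrap version are
$$
\mathcal M_n=\max_{j\le p}\sum_{i=1}^n\frac{\varphi_{\hat t_j}(X_{ij}-\mu_j)}{\hat\sigma_j^\tau\sqrt n},\qquad
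\mathcal M_n^*=\max_{j\le p}\sum_{i=1}^n\frac{\xi_i\big(\varphi_{\hat t_j}(X_{ij}-\tilde X_j)-\bar\varphi_j\big)}{\hat\sigma_j^\tau\sqrt n}.
$$
Here $\tau\in[0,1]$, the $\xi_i$ are i.i.d. standard normal and independent of the data, and $\bar\varphi_j=\frac1n\sum_{i\le n}\varphi_{\hat t_j}(X_{ij}-\tilde X_j)$. Write
$$F_P(s)=\mathbf P(\mathcal M_n\le s),\qquad F^*(s)=\mathbf P(\mathcal M_n^*\le s\mid X),$$
where the conditioning is on all observations.

To compare the bootstrap with other methods, define the *minimax error* $\operatorname{err}_n(\mathcal P)$ of a class of laws $\mathcal P$. It is the infimum of all $x$ for which some estimator $\hat F$ satisfies
$$\sup_{P\in\mathcal P}\mathbf P\big(\|\hat F-F_P\|_\infty>x\big)\le\tfrac14 .$$
The estimator may be randomized, may use all $n+m_n$ observations, and may depend on $\mathcal P$.

## 3 Theory

Fix $\beta,\delta>0$ and $\epsilon\in(0,1/2)$, and put $q=4+\delta$. Also fix a constant $C$ strictly larger than the $L^q$ norm of a standard normal variable. The dimension and the law may vary with $n$. We label the coordinates so that $\sigma_1\ge\dots\ge\sigma_p>0$.

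**Assumption 1.**

(i) $\|\langle v,X_1-\mu\rangle\|_{L^q}\le C\|\langle v,X_1-\mu\rangle\|_{L^2}$ for every $v\in\mathbb R^p$.

(ii) Each $X_{1j}/\sigma_j$ has a density bounded by $C$.

(iii) $C^{-1}j^{-2\beta}\le\sigma_j^2/\sigma_1^2\le Cj^{-2\beta}$ for every $j\le p$.

**Remarks.** Let $l=\lceil n^{\epsilon/(24(\beta\vee1))}\wedge p\rceil$, and let $R$ be the correlation matrix of the first $l$ coordinates. The theorem of [7] assumes (i)–(iii) together with

(iv) $\mathtt r(R)\ge l^{1/C}/C$.

For fixed $\tau<1$ and $\epsilon\le\delta$, it concludes that
$$\|F^*-F_P\|_\infty\le cn^{-1/2+\epsilon}\quad\text{with probability at least }1-cn^{-\delta/4}.\tag{1}$$

Let $\mathcal P(R)$ be the class of laws satisfying Assumption 1 whose first $l$ coordinates have correlation matrix $R$, and put
$$p_n=n^{1+\delta/2}(\log n)^{5+\delta}.$$
Our first result identifies the quantity that condition (iv) serves to control.

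**Theorem 1.** *Fix $\tau\in[0,1)$. There is a constant $c>0$ such that the following hold for all large $n$ and every $l\times l$ correlation matrix $R$.*

*(a) If $p\ge p_n$, then $\operatorname{err}_n(\mathcal P(R))\ge\pi_R(0)/c-1/n$.*

*(b) If $R$ has non-negative entries, then for every $p$ and every $P\in\mathcal P(R)$, with probability at least $1-cn^{-\delta/4}$,*
$$\|F^*-F_P\|_\infty\le2\pi_R(0)+cn^{-1/2+\epsilon}.$$

**Remarks.** Suppose $p\ge p_n$. If all entries of $R$ equal 1, then no estimator is uniformly consistent, however large $\beta$ is. If the off-diagonal entries equal $1/2$, then $\pi_R(0)=1/(l+1)$, and the minimax error has exact order $1/l$.

Part (a) uses two symmetric laws with the same mean and covariance, one of which is Gaussian. Hence it remains true when both parameters are known.

The next theorem gives the threshold for the stable rank, with no restriction on the signs of the correlations.

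**Theorem 2.** *Fix $\tau\in[0,1)$ and $\kappa>0$. Let $\mathcal Q_\kappa$ be the union of the classes $\mathcal P(R)$ over all $R$ with*
$$\mathtt r(R)\ge r_n:=\Big(\frac{\kappa\log n}{\log\log n}\Big)^2.$$

*(a) Uniformly over $p$ and $P\in\mathcal Q_\kappa$, with probability at least $1-cn^{-\delta/4}$,*
$$\|F^*-F_P\|_\infty\le n^{-\kappa+o(1)}+cn^{-1/2+\epsilon}.$$

*(b) If $\kappa\le1/2-\epsilon$ and $p\ge p_n$, then $\operatorname{err}_n(\mathcal Q_\kappa)=n^{-\kappa+o(1)}$.*

**Remarks.** It follows that (1) holds throughout $\mathcal Q_\kappa$ when $\kappa>1/2-\epsilon$. When $\kappa<1/2-\epsilon$ and $p\ge p_n$, no estimator has this guarantee.

The obstruction in Theorems 1 and 2 lies in the lower part of the distribution. For fixed $\tau<1$, Proposition 1 in Appendix C shows that (1) holds under Assumption 1 alone if the supremum is restricted to $\{s:F_P(s)\ge0.6\}$. By contrast, the obstruction in the next theorem lies in the upper tail.

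**Theorem 3.** *Let $\tau\in[0,1]$ depend on $n$, and let $\mathcal Q$ be the class of laws satisfying (i)–(iv). There are constants $c_0,c>0$ such that the following hold for all large $n$.*

*(a) If $(1-\tau)\log n\ge c_0$, then (1) holds for every $p$ and every $P\in\mathcal Q$.*

*(b) If $(1-\tau)\log n\le1/(\beta q)$ and $p\ge np_n$, then $\operatorname{err}_n(\mathcal Q)\ge1/c$.*

**Remarks.** Part (b) includes full standardization, $\tau=1$, and its proof uses $R=I$. The theorem identifies the order of the threshold, but we do not determine its constant.

The last result is the Gaussian estimate behind these theorems. Define
$$\Psi(r,u)=\sup\{\pi_R(u):\mathtt r(R)\ge r\},$$
where the supremum runs over correlation matrices of all sizes.

**Theorem 4.** *Let $r\to\infty$, and let $u=u(r)\ge0$ satisfy $u/\sqrt{\log r}\to a$. Then*
$$
-\log\Psi(r,u)=
\begin{cases}
\big(\tfrac12(1-a)^2+o(1)\big)\sqrt r\,\log r,&0\le a<1,\\[2pt]
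r^{1-a^2/2+o(1)},&1\le a<\sqrt2.
\end{cases}
$$

**Remarks.** The two regimes have different extremal examples. In the first, the coordinates share a weak common factor, with correlation about $r^{-1/2}$. In the second, they are independent. The upper bound separates the large and small eigenvalues of $R$, and treats the latter with a Gaussian decoupling inequality from [2].

# Supplementary Material

Appendix A sets up conventions. Appendices B and C prove the lower and upper bounds in Theorems 1–3, using a bootstrap approximation established in Appendix D. Theorem 4 is proved in Appendix E, independently of the statistical results. Appendices F and G contain the median-of-means estimates and the quoted results.

## A Preliminaries

By shift and scale invariance, we take $\mu=0$ and $\sigma_1=1$. Throughout, $n$ is sufficiently large. The symbol $c$ denotes positive constants depending only on $C,\beta,\delta,\epsilon$ and the constants in $m_n\asymp n$ and $b_n\asymp\log n$. In the proofs of Theorems 1 and 2, dependence on the fixed values of $\tau$ and $\kappa$ is also allowed.

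Define
$$\alpha=\beta(1-\tau),\qquad\nu=2/b_n,\qquad g_j=2j^\nu,\qquad A=2+\delta,$$
$$Y_{ij}=\frac{X_{ij}}{\sigma_j},\qquad\tilde Y_j=\frac{\tilde X_j}{\sigma_j},\qquad\hat s_j=\frac{\hat\sigma_j}{\sigma_j},\qquad S_j=\frac1{\sqrt n}\sum_{i=1}^nY_{ij}.$$
Let $\mathcal H$ be the hold-out event on which
$$|\tilde Y_j|\vee|\hat s_j^2-1|\le j^\nu n^{-1/2+\epsilon/2}\quad\text{and}\quad\hat s_j\ge1/g_j\qquad\text{for all }j\le p.\tag{2}$$
Lemma 6 shows that $\mathbf P(\mathcal H^c)\le n^{-A}$. On $\mathcal H$ we also have $|\tilde Y_j|\vee\hat s_j\le g_j$. Note that $j^\nu\le c$ for $j\le n^q$.

## B Lower bounds

All the lower bounds come from one construction. It has rare jumps of half the truncation level, placed in coordinates whose Gaussian parts nearly coincide. For this reason, the jumps are neither truncated nor hidden by Gaussian fluctuations.

Let $D\in\{1,n\}$, suppose $p\ge Dp_n$, and put
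$$N=n+m_n,\qquad d=\lceil n^{q/2-1}(\log n)^q\rceil,\qquad\eta=(\log n)^{-3/4},\qquad\varrho=\frac1{4Nd}.$$
Then $l<Dd$ and $2Dd\le p\wedge n^q$.

Take the following mutually independent variables:

- a vector $G\sim\mathcal N(0,R)$;
- standard normal variables $Z_1,\dots,Z_D$ and $Z_1',\dots,Z_d'$;
- jumps $J_1,\dots,J_d$, each taking the values $\pm\sqrt n/(2\eta)$ with probability $\varrho/2$ apiece, and the value 0 otherwise.

Let $\omega=\mathbf EJ_1^2\le1/(d\eta^2)$, and define
$$W_b=Z_b'\ \text{ under }P_0,\qquad W_b=\sqrt{1-\omega}\,Z_b'+J_b\ \text{ under }P_1.$$
Identify the indices in $\mathcal J=\{Dd+1,\dots,2Dd\}$ with the pairs $(a,b)$, where $a\le D$ and $b\le d$. An observation has coordinates $j^{-\beta}Y_j$, with
$$
Y_j=\begin{cases}
G_j,&j\le l,\\
\sqrt{1-\eta^2}\,Z_a+\eta W_b,&j=(a,b)\in\mathcal J,\\
Z_1,&\text{otherwise.}
\end{cases}
$$

Adding a subscript $i$ for the $i$th observation, let $\bar Z_a=n^{-1/2}\sum_{i\le n}Z_{ia}$. Under $P_1$, let $E$ be the event that $J_{ib}>0$ for some $i\le n$ and $b\le d$. Under $P_0$, let $E$ be empty. In both cases $E$ is independent of the $\bar Z_a$.

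**Lemma 1.**

*(a) The laws $P_0$ and $P_1$ belong to $\mathcal P(R)$ and have the same mean and covariance.*

*(b) Any class containing both has minimax error at least $\frac12\|F_{P_0}-F_{P_1}\|_\infty$.*

*(c) Under either law, with probability at least $1-1/n$,*
$$\max_j|\hat s_j-1|\le cn^{-1/4}\qquad\text{and}\qquad\mathcal M_n=\max_j\,j^{-\alpha}\hat s_j^{-\tau}S_j.$$

*(d) We have $1/c\le P_1(E)\le1/8$, and under either law,*
$$\max_{j\in\mathcal J}S_j=\max_{a\le D}\bar Z_a+\tfrac12\mathbf 1_E+o_{\mathbf P}(1).$$

*Proof.* (a) Under both laws, the $W_b$ are independent and centered with unit variance. So the covariances agree and $\sigma_j=j^{-\beta}$, which gives (iii). Each $Y_j$ has an independent Gaussian summand of variance at least $1/2$, which gives (ii).

Condition (i) is clear for $P_0$. Under $P_1$, consider a linear form of the observation with variance 1. It equals $\Gamma+\sum_bw_bJ_b$, where $\Gamma$ is centered Gaussian with variance at most 1, and $w_b$ is the coefficient of $W_b$. By independence, $\sum_bw_b^2\le1$. Lemma 10 bounds the $L^q$ norm of the form by $\|Z_1\|_{L^q}+c\|J_1\|_{L^q}$. This is eventually less than $C$, since
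$$\mathbf E|J_1|^q\le\frac{n^{q/2-1}}{d\eta^q}\le(\log n)^{-q/4}.$$

(b) Under $P_1$, the probability of any jump among the $N$ observations is at most $Nd\varrho=1/4$. Given that there is none, the array $(W_{ib})$ has law $\mathcal N(0,(1-\omega)I_{Nd})$. By Lemma 9, its total variation distance from $\mathcal N(0,I_{Nd})$ is at most
$$2\omega\sqrt{Nd}\le2\eta^{-2}\sqrt{N/d}\to0.$$
Hence the two sample laws are within $1/3$ in total variation.

If $x<\frac12\|F_{P_0}-F_{P_1}\|_\infty$, the events $\{\|\hat F-F_{P_0}\|_\infty\le x\}$ and $\{\|\hat F-F_{P_1}\|_\infty\le x\}$ are disjoint. They cannot both have probability at least $3/4$ under their respective laws, since that would force a total variation distance of at least $1/2$.

(c) Every column of $(Y_{ij})$ equals a column with index at most $n^q$. So (2) gives the first claim on $\mathcal H$. Each entry is a centered Gaussian variable of variance at most 1, plus a term bounded by $\sqrt n/2$. Outside an event of probability $2n^{q+1}e^{-n/32}$, all entries with $i\le n$ are therefore at most $3\sqrt n/4$ in absolute value. On $\mathcal H$ none of them is truncated, which gives the second claim.

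(d) We have $P_1(E)=1-(1-\varrho/2)^{nd}$, which lies between $1-e^{-n/(8N)}$ and $1/8$. Next,
$$\max_{j\in\mathcal J}S_j=\sqrt{1-\eta^2}\,\max_a\bar Z_a+\max_b\frac\eta{\sqrt n}\sum_{i\le n}W_{ib}.$$
The first term is $\max_a\bar Z_a+o_{\mathbf P}(1)$, because $\eta^2\sqrt{\log n}\to0$. The Gaussian contributions to the second term are uniformly $\mathcal O_{\mathbf P}(\eta\sqrt{\log d})=o_{\mathbf P}(1)$.

Under $P_1$, with probability at least $1-d(n\varrho)^2-n\varrho\to1$, no index $b$ has two jumps among $i\le n$, and $b=1$ has none. In that case the maximum over $b$ of the jump contributions is $\frac12\mathbf 1_E$. ∎

**Proof of Theorem 1(a).** Take $D=1$. The vector $(S_1,\dots,S_l)$ has law $\mathcal N(0,R)$ and is independent of the other sums. By Lemma 1(c), for $P\in\{P_0,P_1\}$,
$$\Big|F_P(0)-\pi_R(0)\,P\Big(\max_{j>l}S_j\le0\Big)\Big|\le\frac1n.$$
By Lemma 1(d), $\max_{j>l}S_j=\bar Z_1+\frac12\mathbf 1_E+o_{\mathbf P}(1)$, and the law of this maximum does not involve $R$. Therefore
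$$F_{P_0}(0)-F_{P_1}(0)\ge\pi_R(0)\Big\{P_1(E)\big(\tfrac12-\Phi(-\tfrac12)\big)+o(1)\Big\}-\frac2n,$$
uniformly in $R$. Lemma 1(b) completes the proof. ∎

**Proof of Theorem 2(b).** Note that
$$\tfrac12\sqrt{r_n}\log r_n=(\kappa+o(1))\log n.\tag{3}$$
Since $p\ge p_n$, the integer $l$ grows polynomially in $n$. Lemma 5 therefore provides an $l\times l$ matrix $R$ with $\mathtt r(R)\ge r_n$ and $\pi_R(0)\ge n^{-\kappa+o(1)}$. Theorem 1(a) gives the lower bound. The matching upper bound is Theorem 2(a), proved in Appendix C. ∎

**Proof of Theorem 3(b).** Take $D=n$ and $R=I$, which satisfies (iv). Since $\alpha\le1/(q\log n)$, the number $w=(nd)^{-\alpha}$ is at least $1/e$. On the event in Lemma 1(c),
$$j^{-\alpha}\hat s_j^{-\tau}=w\big(1+\mathcal O(1/\log n)\big)\qquad\text{uniformly in }j\in\mathcal J.$$
Also, $\max_j|S_j|=\mathcal O_{\mathbf P}(\sqrt{\log n})$ and $\max_{a\le n}\bar Z_a=\sqrt{2\log n}+o_{\mathbf P}(1)$.

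The indices outside $\mathcal J$ involve only $l+1\le n^{1/40}$ distinct standard normal sums. With probability tending to 1, they contribute at most $\frac15\sqrt{2\log n}$ to the maximum. Since $1/5<1/e$, Lemma 1(d) gives
$$\mathcal M_n=w\big(\sqrt{2\log n}+\tfrac12\mathbf 1_E+o_{\mathbf P}(1)\big).$$
At $s=w(\sqrt{2\log n}+\frac14)$, we thus have $F_{P_0}(s)\to1$ and $F_{P_1}(s)=1-P_1(E)+o(1)$. Lemma 1(b) completes the proof. ∎

## C Upper bounds

Put $k=\lfloor n^{\epsilon/2}\rfloor\wedge p$. The upper bounds follow from the next result, which needs no correlation condition. Its constants do not depend on $\tau$.

**Proposition 1.** *Let $P\in\mathcal P(R)$, and suppose $\alpha\ge3\nu+1/\log n$. There is a constant $c$ such that, with $u_n=c\sqrt{\log n}\,n^{-\alpha\epsilon/4}$, the bound*
$$\|F^*-F_P\|_\infty\le\pi_R(u_n)\mathbf 1\{p>k\}+cn^{-1/2+\epsilon}$$
*holds with probability at least $1-cn^{-\delta/4}$. On the same event, $|F^*(s)-F_P(s)|\le cn^{-1/2+\epsilon}$ whenever $F_P(s)>\pi_R(u_n)+cn^{-1/2+\epsilon}$.*

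For fixed $\tau<1$, the condition on $\alpha$ holds, and $u_n$ tends to 0 at a polynomial rate. In particular, $\pi_R(u_n)\le\Phi(u_n)\to1/2$, which justifies the remark after Theorem 2.

**Proof of Theorem 1(b).** It suffices to show that $\pi_R(u_n)\le2\pi_R(0)+1/n$. Write $G_j=\langle v_j,Z\rangle$, with unit vectors $v_j$ and a standard Gaussian vector $Z$. Let $z=\sum_jx_jv_j$ be the point of the convex hull of the $v_j$ nearest to the origin, where $x$ is a probability vector. Then $\langle v_j,z\rangle\ge\|z\|_2^2$ for all $j$. Since $0\le R_{ij}\le1$,
$$0<\sum_{i,j}x_ix_jR_{ij}^2\le x^\top Rx=\|z\|_2^2.$$

Suppose first that $\|z\|_2<1/\log n$. Perturb $x$ to a probability vector with positive rational entries, keeping $\sum x_ix_jR_{ij}^2<1/\log^2n$. Repeat each $G_j$ a number of times proportional to $x_j$. This leaves the maximum unchanged and produces a correlation matrix of stable rank $(\sum x_ix_jR_{ij}^2)^{-1}$. By Theorem 4,
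$$\pi_R(u_n)\le\Psi(\log^2n,1)\le1/n.$$

Otherwise, put $h=u_nz/\|z\|_2^2$, so that $\|h\|_2\le u_n\log n$ and $\langle v_j,h\rangle\ge u_n$ for all $j$. With $K=\{y:\max_j\langle v_j,y\rangle\le0\}$, we have $\pi_R(u_n)\le\mathbf P(Z-h\in K)$. Let $L$ be the density ratio of $Z-h$ to $Z$. Then
$$\mathbf P(Z-h\in K)\le2\mathbf P(Z\in K)+\mathbf P\big(L(Z-h)>2\big).$$
The variable $\log L(Z-h)$ has law $\mathcal N(\|h\|_2^2/2,\|h\|_2^2)$, and $\|h\|_2$ is polynomially small in $n$. So the last term is at most $1/n$. ∎

**Proof of Theorem 2(a).** By Theorem 4 and (3), $\pi_R(u_n)\le\Psi(r_n,1)=n^{-\kappa+o(1)}$. Now apply Proposition 1. ∎

**Proof of Theorem 3(a).** For large $c_0$, Proposition 1 applies, and we may assume $p>k$. Condition (iv) then gives $\mathtt r(R)\ge n^\rho$, where $\rho=\epsilon/(48C(\beta\vee1))$. After increasing $c_0$,
$$u_n\le ce^{-\beta c_0\epsilon/4}\sqrt{\log n}\le\tfrac12\sqrt{\log(n^\rho)}.$$
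Theorem 4 with $a=1/2$ gives $\pi_R(u_n)\le1/n$. ∎

## D Bootstrap approximation

We follow the localization scheme of [7, 8], and Lemma 2 adapts the low-dimensional argument of [7]. Lemma 3 sharpens the treatment of the remaining coordinates so that only a factor $\sqrt{\log n}$ appears. This is what allows $1-\tau\asymp1/\log n$.

Write $\mathcal M_n=\max_j\hat\sigma_j^{1-\tau}T_j$ and $\mathcal M_n^*=\max_j\hat\sigma_j^{1-\tau}T_j^*$, where
$$T_j=\sum_{i=1}^nV_{ij},\qquad V_{ij}=\varphi_1\Big(\frac{Y_{ij}}{\sqrt n\,\hat s_j}\Big),$$
$$T_j^*=\sum_{i=1}^n\xi_i(U_{ij}-\bar U_j),\qquad U_{ij}=\varphi_1\Big(\frac{Y_{ij}-\tilde Y_j}{\sqrt n\,\hat s_j}\Big),$$
and $\bar U_j=\frac1n\sum_{i\le n}U_{ij}$. Let $M_k$ and $M_k^*$ be the corresponding maxima over $j\le k$. Let $\Gamma$ be centered Gaussian with the covariance of $(Y_{11},\dots,Y_{1k})$, and put
$$H(s)=\mathbf P\Big(\max_{j\le k}\sigma_j^{1-\tau}\Gamma_j\le s\Big).$$

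**Proof of Proposition 1.** If $p=k$, apply Lemma 2. Otherwise, let $s_n=c\sqrt{\log n}\,k^{-\alpha}$ be as in Lemma 3. By Lemmas 2 and 3, with probability at least $1-cn^{-\delta/4}$, both $F_P(s)$ and $F^*(s)$ are within $cn^{-1/2+\epsilon}$ of $H(s)$ for all $s\ge s_n$.

For $s<s_n$, monotonicity places both values in $[0,H(s_n)+cn^{-1/2+\epsilon}]$. Finally, (iii) and $l/k\le n^{-\epsilon/4}$ give
$$H(s_n)\le\pi_R\big(\sqrt C\,l^\alpha s_n\big)\le\pi_R(u_n).$$
Both assertions follow. ∎

**Lemma 2.** *Under Assumption 1, $\sup_s|\mathbf P(M_k\le s)-H(s)|\le cn^{-1/2+\epsilon}$. With probability at least $1-cn^{-\delta/4}$, the same bound holds for $\mathbf P(M_k^*\le s\mid X)$.*

*Proof.* Write $(Y_{i1},\dots,Y_{ik})^\top=\mathsf B\zeta_i$, where $\zeta_i$ is an isotropic linear image of $X_i$ of dimension at most $k$. By (i), the entries of $\zeta_i$ have $L^q$ norm at most $C$.

The event $\mathcal T=\{|Y_{ij}|\le\sqrt n/2\text{ for all }i\le n,\ j\le k\}$ fails with probability at most $ckn^{-1-\delta/2}\le cn^{-1/2-\delta/4}$. On $\mathcal H\cap\mathcal T$, no truncation occurs in $M_k$ or $M_k^*$. There, the events $\{M_k\le s\}$ and $\{M_k^*\le s\}$ are respectively
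$$\frac1{\sqrt n}\sum_{i\le n}\zeta_i\in K_s\qquad\text{and}\qquad\frac1{\sqrt n}\sum_{i\le n}\xi_i(\zeta_i-\bar\zeta)\in K_s,$$
where $K_s=\{z:(\mathsf Bz)_j\le s\sigma_j^{\tau-1}\hat s_j^\tau\text{ for }j\le k\}$. This convex set depends only on the hold-out data.

Let $\gamma$ denote standard Gaussian measure. On $\mathcal H$,
$$|\gamma(K_s)-H(s)|\le\sum_{j\le k}\sup_x|\Phi(x\hat s_j^\tau)-\Phi(x)|\le\sum_{j\le k}|\log\hat s_j|\le cn^{-1/2+\epsilon}.$$
Conditionally on the hold-out data, Lemma 8 shows that the probability of the first event in the preceding pair is within $ck^{7/4}/\sqrt n\le cn^{-1/2+\epsilon}$ of $\gamma(K_s)$. This proves the first claim.

For the second claim, the multiplier sum is conditionally Gaussian with covariance $\hat\Sigma=\frac1n\sum_i\zeta_i\zeta_i^\top-\bar\zeta\bar\zeta^\top$. Put $x=n^{-1/2+\epsilon/2}$. By Lemma 10 with exponent $q/2$, any given entry of $\frac1n\sum_i\zeta_i\zeta_i^\top-I$ or of $\bar\zeta$ exceeds $x$ in absolute value with probability at most
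$$cn(nx)^{-q/2}+2e^{-n^\epsilon/c}\le cn^{-\delta/4-\epsilon}.$$
There are at most $2n^\epsilon$ entries. So with probability at least $1-cn^{-\delta/4}$, we have $\|\hat\Sigma-I\|_F\le2kx\le2n^{-1/2+\epsilon}$. Lemma 9 completes the proof. ∎

**Lemma 3.** *Under the conditions of Proposition 1, there is a constant $c$ such that $s_n=c\sqrt{\log n}\,k^{-\alpha}$ satisfies*
$$\mathbf P\Big(\max_{j>k}\hat\sigma_j^{1-\tau}T_j>s_n\Big)\le\frac1n.$$
*With probability at least $1-2n^{-A}$, the same bound holds for $T_j^*$ conditionally on $X$.*

*Proof.* Condition on a hold-out sample in $\mathcal H$, and fix $j$. Put
$$B_i=1\wedge\frac{|Y_{ij}|}{\sqrt n},\qquad L_j=\frac{\log(nj)}{\sqrt{\log n}}.$$
Then $\mathbf EB_i^2\le1/n$, $\mathbf EB_i^4\le C^4/n^2$, and $|V_{ij}|\le g_jB_i$. Since $|\varphi_1(x)-x|\le x^2$, we also have $|\mathbf EV_{ij}|\le g_j^2/n$. We will use the inequality $e^x\le1+x+x^2e^{|x|}$ twice.

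First take $\lambda=\sqrt{\log n}$. Splitting according to whether $\lambda B_i\le1$ gives
$$\mathbf E(B_i^2e^{\lambda B_i})\le e\,\mathbf EB_i^2+\lambda^2e^\lambda\,\mathbf EB_i^4\le3/n.$$
Hence $\mathbf Ee^{\lambda T_j/g_j}\le e^{\lambda g_j+3\lambda^2}$, and Markov's inequality yields
$$\mathbf P(T_j>g_j^2+5g_jL_j)\le n^3(nj)^{-5}.$$
So $T_j\le6g_j^2L_j$ for all $j$, outside an event of probability $2n^{-2}$.

For the bootstrap, $|U_{ij}|\le g_jB_i+g_j^2/\sqrt n$. Thus
$$\operatorname{var}(T_j^*\mid X)\le2g_j^4(1+Q_j),\qquad Q_j=\sum_{i\le n}B_i^2.$$
Now take $\lambda=\frac12\log n$. Then
$$\mathbf Ee^{\lambda B_i^2}\le1+\lambda/n+C^4\lambda^2e^\lambda/n^2\le1+2\lambda/n,$$
and so $\mathbf Ee^{\lambda Q_j}\le n$. By Markov's inequality and a union bound, with probability at least $1-n^{-A}$,
$$Q_j\le2(A+2)\frac{\log(nj)}{\log n}\qquad\text{for all }j.$$
A centered Gaussian variable exceeds $2\sqrt{\log(nj)}$ standard deviations with probability at most $(nj)^{-2}$. On the last event, therefore, $T_j^*\le cg_j^2L_j$ for all $j$ with conditional probability at least $1-2n^{-2}$.

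Finally, $\hat\sigma_j^{1-\tau}\le\sqrt C\,g_jj^{-\alpha}$ and $L_j\le\sqrt{\log n}\,j^{1/\log n}$. For $j>k$, this gives
$$\hat\sigma_j^{1-\tau}g_j^2L_j\le c\sqrt{\log n}\,j^{-\alpha+3\nu+1/\log n}\le c\sqrt{\log n}\,k^{-\alpha},$$
because the exponent is non-positive and $k^{3\nu+1/\log n}\le c$. Adding $\mathbf P(\mathcal H^c)$ to the exceptional probabilities completes the proof. ∎

## E Proof of Theorem 4

We apply Lemma 4 below with a small fixed $\theta$.

Suppose $a<1$. Choose $b$ with $a<b<\sqrt{1-\theta}$, and take $y=(b-a)\sqrt{\log r}$. The exponent in the second term of (4) has magnitude $r^{1-b^2/(2(1-\theta))+o(1)}$, which is of larger order than $\sqrt r\log r$. Hence
$$\liminf_{r\to\infty}\frac{-\log\Psi(r,u)}{\sqrt r\log r}\ge\tfrac12(1-4\theta)(b-a)^2.$$
Let $\theta\to0$ and $b\to1$. Lemma 5 gives the matching bound on the limit superior.

Suppose $1\le a<\sqrt2$. Take $y=1$, with $\theta$ small enough that $a^2<2(1-\theta)$. Now the second term of (4) dominates, and so
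$$-\log\Psi(r,u)\ge r^{1-a^2/(2(1-\theta))+o(1)}.$$
Let $\theta\to0$. For the reverse inequality, the identity matrix of size $\lceil r\rceil$ has $\pi_R(u)=\Phi(u)^{\lceil r\rceil}=\exp(-r^{1-a^2/2+o(1)})$. ∎

In the next two lemmas, $l$ denotes an arbitrary matrix size.

**Lemma 4.** *If $\mathtt r(R)\ge r\ge1$, $\theta\in(0,1/4)$, $u\ge0$ and $y\ge1$, then*
$$\pi_R(u)\le\exp\Big\{-\tfrac12(1-4\theta)\sqrt r\,y^2\Big\}+\exp\Big\{-\tfrac12\theta^3r\,\bar\Phi\Big(\frac{u+y}{\sqrt{1-\theta}}\Big)\Big\}.\tag{4}$$

*Proof.* The eigenvalues of the $l\times l$ matrix $R$ satisfy $\sum_i\lambda_i^2\le l^2/r$. Put $\Lambda=l/(\theta^2r)$. Write $R=R'+R''$, where $R'$ is the spectral part with eigenvalues greater than $\Lambda$. Then
$$\operatorname{tr}R'\le\frac{l^2}{r\Lambda}=\theta^2l,\qquad\|R'\|_{\rm op}\le\frac l{\sqrt r},\qquad\|R''\|_{\rm op}\le\Lambda.$$
Accordingly, write $G=G'+G''$, with independent centered Gaussian summands of covariances $R'$ and $R''$.

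*Large eigenvalues.* Let $t=(1-\theta)\sqrt r/(2l)$. Each eigenvalue $\lambda$ of $R'$ satisfies $2t\lambda\le1-\theta$, so $-\frac12\log(1-2t\lambda)\le t\lambda/\theta$. It follows that
$$\log\mathbf Ee^{t\|G'\|_2^2}\le t\operatorname{tr}(R')/\theta\le t\theta l.$$
Since $y\ge1$, Markov's inequality gives
$$\mathbf P\big(\|G'\|_2^2>(1-2\theta)ly^2\big)\le e^{-tl(1-3\theta)y^2},$$
which is at most the first term of (4).

*Small eigenvalues.* Condition on a value of $G'$ with $\|G'\|_2^2\le(1-2\theta)ly^2$. At most $(1-2\theta)l$ indices have $|G_j'|>y$, and at most $\theta l$ indices have $R'_{jj}>\theta$. So the set
$$I=\{j:|G_j'|\le y,\ R'_{jj}\le\theta\}$$
has at least $\theta l$ elements.

For $j\in I$, the variance of $G_j''$ is at least $1-\theta$. The correlation matrix of $(G_j'')_{j\in I}$ therefore has operator norm at most $2\Lambda$. If $\max_jG_j\le u$, then $G_j''\le u+y$ for all $j\in I$. By Lemma 7, this has conditional probability at most
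$$\Phi\Big(\frac{u+y}{\sqrt{1-\theta}}\Big)^{|I|/(2\Lambda)}.$$
Since $|I|/(2\Lambda)\ge\theta^3r/2$ and $\Phi\le e^{-\bar\Phi}$, this is at most the second term of (4). ∎

The matching example is the equicorrelated model used in [10], with the correlation and the number of distinct coordinates tuned to $r$.

**Lemma 5.** *Let $r\to\infty$ and $u/\sqrt{\log r}\to a\in[0,1)$. For every integer $l\ge r\log r$, there is an $l\times l$ correlation matrix $R$ with $\mathtt r(R)\ge r$ and*
$$\pi_R(u)\ge\exp\Big\{-\big(\tfrac12(1-a)^2+o(1)\big)\sqrt r\log r\Big\},$$
*where the $o(1)$ term does not depend on $l$.*

*Proof.* Let $m=\lceil r\sqrt{\log r}\,\rceil$ and $\rho=(1/r-2/m)^{1/2}$, so that $\rho\sqrt r\to1$. Split the indices into $m$ groups of size at most $2l/m$. For $j$ in group $i$, set
$$G_j=\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_i,$$
where $Z_0,\dots,Z_m$ are independent standard normal variables. Then $\|R\|_F^2\le l^2(2/m+\rho^2)=l^2/r$.

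Requiring $\sqrt\rho\,Z_0\le u-\sqrt{\log r}$ and $Z_i\le\sqrt{\log r}$ for all $i\ge1$ gives
$$\pi_R(u)\ge\Phi\Big(\frac{u-\sqrt{\log r}}{\sqrt\rho}\Big)\,\Phi\big(\sqrt{\log r}\big)^m.$$
By the standard Gaussian tail estimates, the logarithm of the first factor is $-(\frac12(1-a)^2+o(1))\sqrt r\log r$. The logarithm of the second is $\mathcal O(\sqrt r)$. ∎

## F Results on median-of-means estimators

As in [7], we combine the usual median-of-means argument with the density bound.

**Lemma 6.** *Under Assumption 1, $\mathbf P(\mathcal H^c)\le n^{-A}$.*

*Proof.* Put $x_j=j^\nu n^{-1/2+\epsilon/2}$. By (i), each standardized block estimate of the mean or variance has variance at most $c/\ell_n$. It therefore errs by more than $x_j$ with probability at most
$$c\log(n)\,n^{-\epsilon}j^{-2\nu}\le\tfrac14n^{-\epsilon/2}j^{-2\nu}.$$
The median can err by more than $x_j$ only if at least half of the blocks do. This has probability at most
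$$2^{b_n}\big(\tfrac14n^{-\epsilon/2}j^{-2\nu}\big)^{b_n/2}=n^{-\epsilon b_n/4}j^{-2}.$$
Summing over $j$, the first condition in (2) fails with probability $o(n^{-A})$.

When $x_j\le1/2$, the first condition implies the second. When $x_j>1/2$, we have $j^\nu>n^{1/4}/2$, and in particular $j\ge n$. If $\hat s_j<1/g_j$, then some standardized block variance estimate is less than $g_j^{-2}$. At least half of the $\ell_n/2$ independent pairs in that block must then satisfy $|Y_{ij}-Y_{i'j}|<2/g_j$. By (ii), each pair does so with probability at most $4C/g_j$. Hence
$$\mathbf P(\hat s_j<1/g_j)\le b_n2^{\ell_n/2}(4C/g_j)^{\ell_n/4}=b_n(8Cj^{-\nu})^{\ell_n/4}\le b_nj^{-\nu\ell_n/8}.$$
Since $\nu\ell_n\to\infty$, the sum of the right side over $j\ge n$ is $o(n^{-A})$. ∎

## G Background results

**Lemma 7** (Gaussian decoupling [2, Theorem 1]). *Let $G$ be a centered Gaussian vector whose correlation matrix has operator norm at most $\Lambda$. For non-negative measurable functions $f_j$,*
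$$\mathbf E\prod_jf_j(G_j)\le\prod_j\big(\mathbf Ef_j(G_j)^\Lambda\big)^{1/\Lambda}.$$

**Lemma 8** (Bentkus [1]). *If $\zeta_1,\dots,\zeta_n\in\mathbb R^m$ are i.i.d., centered and isotropic, then every convex Borel set $K$ satisfies*
$$\Big|\mathbf P\Big(n^{-1/2}\sum_i\zeta_i\in K\Big)-\gamma(K)\Big|\le c\,m^{1/4}n^{-1/2}\,\mathbf E\|\zeta_1\|_2^3,$$
*where $c$ is an absolute constant.*

**Lemma 9** (Gaussian comparison [5]). *For any positive semidefinite $\Sigma$, the total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,I)$ is at most $2\|\Sigma-I\|_F$.*

The singular case is trivial, since then $\|\Sigma-I\|_F\ge1$.

**Lemma 10** (Rosenthal [12] and Fuk–Nagaev [11] inequalities). *Let $U_1,\dots,U_m$ be i.i.d. and centered, and let $t>2$. There is a constant $c_t$, depending only on $t$, such that for all $w\in\mathbb R^m$ and $x>0$,*
$$\Big\|\sum_iw_iU_i\Big\|_{L^t}\le c_t\|w\|_2\|U_1\|_{L^t},$$
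$$\mathbf P\Big(\Big|\sum_iU_i\Big|>x\Big)\le\frac{c_t\,m\,\mathbf E|U_1|^t}{x^t}+2\exp\Big(-\frac{x^2}{c_t\,m\,\mathbf EU_1^2}\Big).$$
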